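\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\ep\varepsilon
\newcommand\rh\varrho
\newcommand\x{\bar X}
\newcommand\cP{\mathcal P}
\newcommand\cA{\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A converse to the sparse Positivstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Lasserre, positive polynomials with a block structure have
sums of squares certificates with the same structure, provided that the
blocks have the running intersection property. We show that no other
selection of monomials gives such a theorem. Fix any set of monomials that
contains those of the blocks and is closed under taking divisors, and allow
squares of arbitrary linear combinations of them. On a feasible set with
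interior points, these squares certify all sparse positive polynomials if and
only if the set contains all monomials of some enlarged blocks with the
running intersection property. On the cube, we also find the exact worst-case
error in the limit of the resulting semidefinite relaxations. It is the least
total weight of blocks that must be discarded before such an enlargement
exists.
\end{abstract}

\maketitle

\section{Introduction}

Write $\R[\x]:=\R[X_1,\dots,X_n]$ and $[n]:=\{1,\dots,n\}$. For
$I\subseteq[n]$, let $\R[X_I]$ be the ring of polynomials in the $X_i$ with
$i\in I$. We fix non-empty \emph{blocks} $I_1,\dots,I_r$ with union $[n]$ and
call the elements of $\R[X_{I_1}]+\dots+\R[X_{I_r}]$ \emph{sparse}. For every
$j$, we fix a finite set $\mathcal G_j\subseteq\R[X_{I_j}]\setminus\{0\}$ of
constraints. Put $\mathcal G:=\bigcup_j\mathcal G_j$ and
$$S:=\{x\in\R^n\mid g(x)\ge0\text{ for all }g\in\mathcal G\}.$$
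The \emph{quadratic module} $M_j$ consists of the sums of polynomials $p^2g$
with $p\in\R[X_{I_j}]$ and $g\in\mathcal G_j\cup\{1\}$. Throughout, each $M_j$
is assumed to be \emph{archimedean}, that is, to contain
$R^2-\sum_{i\in I_j}X_i^2$ for some $R>0$. Sets $J_1,\dots,J_t$ have the
\emph{running intersection property} if
\begin{equation}\tag{RIP}\label{rip}
\text{each $J_k\cap(J_1\cup\dots\cup J_{k-1})$ with $k\ge2$ lies in some
$J_l$ with $l<k$.}
\end{equation}

In 2006, Lasserre \cite{las} proved the following sparse form of Putinar's
theorem \cite{put} for $S$ with non-empty interior. Kojima and Muramatsu
\cite{km} removed that assumption. The theorem guarantees the convergence of
the sparse semidefinite relaxations of Waki, Kim, Kojima and Muramatsu
\cite{wkkm}.

\begin{theorem}[Lasserre, Kojima, Muramatsu]\label{lasserre}
If $I_1,\dots,I_r$ satisfy \eqref{rip}, then every sparse $f$ with $f>0$ on
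$S$ belongs to $M_1+\dots+M_r$.
\end{theorem}

Grimm, Netzer and Schweighofer found a direct proof, which removes one block
at a time and starts from the observation that \eqref{rip} is automatic for
two blocks. We will use their result \cite[Theorem 4]{gns} in the following
form, together with a theorem from \cite{ln}.

\begin{theorem}[Grimm, Netzer, Schweighofer]\label{gns}
Let $J_1,\dots,J_t\subseteq[n]$ satisfy \eqref{rip}, and let each $I_j$ lie in
some $J_k$. If $f$ is sparse, $f>0$ on $S$ and $C\subseteq\R^n$ is bounded,
then
$$f=\sum_{j=1}^r\sum_{g\in\mathcal G_j}(1-\lambda g)^{2m}g+h_1+\dots+h_t$$
with $\lambda>0$, $m\in\N$ and $h_k\in\R[X_{J_k}]$ positive on $C$.
\end{theorem}

\begin{theorem}[Lasserre, Netzer]\label{ln}
If $h\in\R[\x]$ is nonnegative on $[-R,R]^n$ and $\ep>0$, then
$h+\ep\bigl(1+\sum_i(X_i/R)^{2m}\bigr)$ is a sum of squares for some $m\ge1$.
\end{theorem}

Rates of convergence under \eqref{rip} were obtained in \cite{kmr}, and finite
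convergence is studied in \cite{nqtz}. If the given blocks violate
\eqref{rip}, one usually enlarges them until it holds. As this can make them
very large, one would like to do with less. One might enlarge the blocks only
partly, admit further monomials of low degree (compare \cite{clmp}), or admit
squares of sums of polynomials from different blocks. Does any such scheme
give a Positivstellensatz that is not already explained by \eqref{rip}?

To treat all these schemes at once, fix a subspace $V\subseteq\R[\x]$ that
contains every $\R[X_{I_j}]$ and is spanned by a set of monomials closed under
taking divisors. Let $Q_V$ be the set of sums of polynomials $p^2g$ with
$p\in V$ and $g\in\mathcal G\cup\{1\}$. Define $T_V\supseteq Q_V$ in the same
way, with $g$ running through all products of distinct elements of
$\mathcal G$, including the empty product. No block structure is imposed on
the Gram matrices.

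Necessary conditions are known mainly for weaker certificates, namely sums of
nonnegative functions of single blocks. By duality, Vorob'ev's theorem of 1962
on measures with given marginals \cite{vor} shows that \eqref{rip} is needed
for these if the blocks are not enlarged. See also \cite{ak} and
\cite[Example 3.4]{nqtz}. If all blocks of a given size are admitted, the
governing parameter is treewidth \cite{abd,crz}. For general enlarged blocks,
the condition that we will arrive at is known in database theory as the
existence of a \emph{tree projection} \cite{gs}. There it characterizes the
success of local consistency of relations \cite{grs}.

The cone $Q_V$ is more powerful, and the counterexamples behind these results
need not survive in it. For $f=X_1X_2+X_2X_3+X_1X_3$ on $[-1,1]^3$,
nonnegative functions of two variables certify only $f\ge-3$, whereas
$$2f+3=(X_1+X_2+X_3)^2+\sum_{i=1}^3(1-X_i^2).$$
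On $\{\pm1\}^n$, monomials in $\lceil n/2\rceil$ variables even suffice for
all nonnegative quadratic forms \cite{fsp}. On a finite set, and with $V$
equal to the space of functions to be certified, exactness means that an
associated polytope is $2$-level \cite{gpt}. We know of no earlier answer for
general $V$.

We prove here that the answer to the question is no, for every $S$ with
non-empty interior. All sparse polynomials positive on $S$ lie in $Q_V$, or in
$T_V$, if and only if $V$ contains the polynomial rings of some enlarged
blocks with \eqref{rip} (Theorem \ref{main}). On the cube, we determine the
worst-case error for every $V$ (Corollary \ref{gap}). The reason why squares
across blocks do not help is that a square couples only two blocks at a time,
and two blocks always satisfy \eqref{rip}. We do not bound the degree of the
counterexamples, and we do not treat certificates with denominators or
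auxiliary variables.

\section{The Theorem}

A \emph{complex} is a non-empty family of subsets of $[n]$ that is closed
under taking subsets. We work with the complex
$$\Delta:=\{J\subseteq[n]\mid\R[X_J]\subseteq V\},$$
which contains all $I_j$. Call a family of subsets of $[n]$
\emph{decomposable} if there are $J_1,\dots,J_t\in\Delta$ with \eqref{rip}
such that each member of the family lies in some $J_k$. A set
$F\subseteq[r]$ is called decomposable if $(I_j)_{j\in F}$ is. For
$w\in\R_{\ge0}^r$, put
$$\gamma(w):=\min\Bigl\{\sum_{j\notin F}w_j\Bigm|F\subseteq[r]
\text{ decomposable}\Bigr\}.$$
Recall that sets can be ordered to satisfy \eqref{rip} if and only if they can
be placed on the nodes of a tree so that, for each $i$, the nodes containing
$i$ are connected \cite[Theorem 3.4]{bfmy}. Given sets $B_1,\dots,B_n$, we
write $B_J:=\prod_{i\in J}B_i$ and $B:=B_{[n]}$. The restriction of a tuple
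$y$ to $J$ is denoted by $y_J$.

Most of the work takes place on finite sets. We look for constraints on the
blocks such that only decomposable sets of them can hold simultaneously,
although squares cannot detect any conflict (Lemma \ref{finite}). We begin
with a known form of Vorob'ev's counterexamples, compare \cite{vor,ak}. A
complex is \emph{acyclic} if its maximal members can be ordered to satisfy
\eqref{rip}.

\begin{lemma}\label{vorobev}
Let $\Lambda$ be a complex that is not acyclic. Then there are probability
measures $\nu_W$ on $[n]^W$ for $W\in\Lambda$ such that $\nu_U$ is the
marginal of $\nu_W$ whenever $U\subseteq W$, but no $z\in[n]^n$ satisfies
$\nu_W(z_W)>0$ for all $W\in\Lambda$.
\end{lemma}

\begin{proof}
Consider the graph whose edges are the two-element members of $\Lambda$. By
\cite[Theorem 3.4]{bfmy}, it has a clique $U\notin\Lambda$ with $|U|\ge3$ or a
chordless cycle $U$ of length at least four. All coordinates outside $U$ are
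set to $1$. In the first case, let $\nu_W$ choose a uniformly random injection
$W\cap U\to[\,|U|-1\,]$. In the second case, $W\cap U$ is empty, a vertex or
an edge of the cycle. Single out one edge of the cycle. Let $\nu_W$ choose
values in $\{1,2\}$ on $W\cap U$ uniformly, subject to being different on this
edge and equal on every other edge. In both cases the marginals agree, and the
conditions on the edges cannot all hold.
\end{proof}

Until the end of the proof of Lemma \ref{nokernel}, we fix a minimal
non-decomposable set $E\subseteq[r]$, assuming that there is one. Let $\cP$ be
the set of its non-empty proper subsets. For $F\subseteq E$, put
$I_F:=\bigcup_{j\in F}I_j$ and $\partial F:=I_F\cap I_{E\setminus F}$. For
disjoint $F,G\subseteq E$, we have
\begin{equation}\label{boundary}
I_F\cap I_G\subseteq\partial F\cap\partial G,\quad
\partial(F\cup G)\subseteq\partial F\cup\partial G,\quad
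\partial G\subseteq\partial F\cup\partial(F\cup G).
\end{equation}
Note that $\{j\}\in\cP$ for $j\in E$. Moreover $\partial F\ne\emptyset$ for
$F\in\cP$, since otherwise decompositions of $F$ and $E\setminus F$, restricted
to $I_F$ and $I_{E\setminus F}$, would together decompose $E$.

Let $A_1,\dots,A_n$ be finite, possibly empty sets of \emph{points}, regarded
as pairwise disjoint. Consider pairs $(F,z)$ with $F\in\cP$ and
$z\in A_{\partial F}$. Two such pairs $(F,z)$ and $(G,z')$ are
\emph{compatible} if $F\cap G=\emptyset$ and $z,z'$ agree on
$\partial F\cap\partial G$. Their \emph{sum} is then $(F\cup G,z'')$, where
$z''$ is the restriction of $z\cup z'$ to $\partial(F\cup G)$. A
\emph{structure} $A$ consists of such sets of points and a set of such pairs,
called its \emph{facts}, subject to the following rule:
\begin{quote}
If $(F,z)$ and $(G,z')$ are compatible facts, then $F\cup G\ne E$ and their
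sum is a fact.
\end{quote}
One may read $(F,z)$ as saying that the boundary values $z$ extend to a
solution of the constraints indexed by $F$. The rule then says that partial
solutions can be combined, and that there is no full solution. Recording such
information is a standard device in structural Ramsey theory, see \cite{hn}.
Any subset of the points, with all facts that involve only these points, is a
\emph{substructure}. Maps between structures always respect the index $i$ of a
point.

The next lemma is the counterpart of the case of two blocks in \cite{gns}.

\begin{lemma}\label{amalgam}
If two structures $A$ and $A'$ have the same facts on their common points,
then both are substructures of one structure on the union of their points.
\end{lemma}

\begin{proof}
Let $(F,z)$ be a fact of $A$ and $(G,z')$ a compatible fact of $A'$. Suppose
that the tuple of their sum lies in $A$. By the last inclusion in
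\eqref{boundary}, $z'$ then lies in $A$, so $(G,z')$ is a fact of $A$. Hence
$F\cup G\ne E$ and the sum is a fact of $A$. The same holds with $A$ and $A'$
exchanged. Since $\partial E=\emptyset$, this also shows that $F\cup G=E$
never occurs.

Now take all facts of $A$, all facts of $A'$, and all sums as above. We have
just seen that this adds nothing to $A$ or $A'$. Given two compatible pairs
from this collection, their at most four summands are pairwise compatible by
the first inclusion in \eqref{boundary}. Add those from $A$ within $A$ and
those from $A'$ within $A'$. This shows that the sum of the two pairs is again
in the collection.
\end{proof}

Next we map many structures into one unsolvable system of constraints, in such
a way that isomorphic parts cannot be told apart. The proof is a probabilistic
version of the constructions of Hodkinson and Otto \cite{ho} and of
Hubi\v cka, Kone\v cn\'y and Ne\v set\v ril \cite{hkn} for extending partial
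automorphisms, which build on the work of Herwig and Lascar \cite{hl}. By a
\emph{value} of a random map, we mean one of positive probability.

\begin{lemma}\label{random}
Let $N\ge2$, and let $\cA$ be the set of structures with $A_i=[N]$ for all
$i$. There are finite sets $B_1,\dots,B_n$, sets $R_F\subseteq B_{\partial F}$
for $F\in\cP$, and random maps $e_A$ for $A\in\cA$, sending each $A_i$ into
$B_i$, with the following properties.
\begin{enumerate}[\rm(i)]
\item If $\theta$ is an isomorphism from a substructure $C$ of $A\in\cA$ onto
a substructure of $A'\in\cA$, then $e_A|_C$ and $e_{A'}\circ\theta$ have the
same distribution.
\item If $e$ is a value of $e_A$ and $z\in A_{\partial F}$, then $e(z)\in R_F$
if and only if $(F,z)$ is a fact of $A$.
\item No $y\in B$ satisfies $y_{\partial\{j\}}\in R_{\{j\}}$ for all $j\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed in stages. At each stage, $R_F$ is defined as the set of all $e(z)$
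where $(F,z)$ is a fact of some $A\in\cA$ and $e$ is a value of $e_A$.

For the first stage, let $\Omega$ be the set of all $(F,z)$ with $F\in\cP$ and
$z\in[N]^{\partial F}$, and put $B_i:=[N]\times\{0,1\}^\Omega$. Given $A$,
choose independent uniform permutations $\pi_1,\dots,\pi_n$ of $[N]$.
Independently for each $(F,z)\in\Omega$, give one bit to each point of $z$,
uniformly subject to the sum of these bits being odd exactly if $(F,z)$ is a
fact. Map $a\in A_i$ to $(\pi_i(a),\chi)$, where $\chi(F,\pi(z))$ is the bit
that $a$ received from $(F,z)$, or $0$ if it received none. From $e(z)$ one
reads off whether $(F,z)$ is a fact, which gives (ii). On a substructure $C$,
the $\pi_i$ restrict to independent uniform injections. The bits that $C$
receives from $(F,z)$ are independent and uniform unless $z$ lies in $C$, in
which case their parity is determined by $C$. This gives (i).

Suppose that a stage with (i) and (ii) is given. For $y\in B$, let
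$\Lambda(y)$ be the complex of all $W\subseteq[n]$ such that $y_W\in e(A_W)$
for some $A\in\cA$ and some value $e$ of $e_A$. Let $Y$ be the set of $y$ for
which $\Lambda(y)$ is not acyclic. Call $y$ a \emph{solution} if
$y_{\partial\{j\}}\in R_{\{j\}}$ for all $j\in E$.

We claim that every solution $y$ lies in $Y$. Otherwise, order the maximal
members $W_1,\dots,W_t$ of $\Lambda(y)$ according to \eqref{rip}. We show for
$k=t,\dots,1$ that $E$ has a partition into sets $F\in\cP$ such that
$y_{\partial F}\in R_F$ and $\partial F$ lies in one of $W_1,\dots,W_k$. For
$k=t$, take the singletons. Given the partition for $k$, let $H$ be the union
of its parts $F$ with $\partial F\subseteq W_k$. If $H=\emptyset$, the same
partition serves for $k-1$. If not, write $y_{W_k}=e(x)$ with $x\in A_{W_k}$.
By (ii) and the rule for $A$, we get $H\ne E$ and $y_{\partial H}\in R_H$. The
set $\partial H=\partial(E\setminus H)$ lies both in $W_k$ and in
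$W_1\cup\dots\cup W_{k-1}$, hence in some $W_l$ with $l<k$. So merging these
parts gives the partition for $k-1$. For $k=1$, however, we have $H=E$. This
contradiction proves the claim.

To pass to the next stage, choose measures $\nu^y_W$ for each $\Lambda(y)$
with $y\in Y$ by Lemma \ref{vorobev}, and put $B_i':=B_i\times[n]^Y$. Given
$A$, first draw $e$ according to $e_A$. Then, independently for each $y\in Y$,
draw $z^y$ according to $\nu^y_W$, where
$W:=\{i\mid y_i\in e(A_i)\}\in\Lambda(y)$. Map $a\in A_i$ to $(e(a),\zeta)$,
where $\zeta(y):=z^y_i$ if $e(a)=y_i$ and $\zeta(y):=1$ otherwise. Property
(ii) persists. So does (i): since the $\nu^y_W$ are marginals of each other,
the distribution of the new map on $C$, given $e$, depends only on $e|_C$.

Let $y'\in B'$ project to $y\in B$. Clearly $\Lambda(y')\subseteq\Lambda(y)$,
and $y$ is a solution if $y'$ is. Suppose $y\in Y$, write
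$y_i'=(y_i,\zeta_i)$ and put $z_i:=\zeta_i(y)$. Then $\nu^y_W(z_W)>0$ for all
$W\in\Lambda(y')$, so that $\Lambda(y')\ne\Lambda(y)$. By the claim, a
solution after $2^n$ such steps would give a strictly decreasing chain of
$2^n+1$ complexes. There is no such chain, so (iii) holds at that stage.
\end{proof}

From now on, a \emph{tuple} of a structure $A$ is an element $a\in A_J$ with
$J\in\Delta$. Its \emph{type} is the set of $F\in\cP$ with
$\partial F\subseteq J$ for which $(F,a_{\partial F})$ is a fact. A
\emph{kernel} assigns a real number $\kappa(a,b)$ to any two tuples of any
structure, in such a way that
\begin{itemize}
\item $\kappa(a,b)$ depends only on the isomorphism class of the substructure
on the points of $a$ and $b$, with $a$ and $b$ marked;
\item on each structure, the matrix $(\kappa(a,b))_{a,b}$ is symmetric and
positive semidefinite.
\end{itemize}
There are finitely many such isomorphism classes, so every kernel is bounded.
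The next lemma says that a kernel does not see the facts that link two tuples.
A related phenomenon is known for unitary representations of automorphism
groups, see \cite{jt}.

\begin{lemma}\label{blind}
Let $\kappa$ be a kernel and $J,K\in\Delta$. For $a\in A_J$ and $b\in A_K$, the
number $\kappa(a,b)$ depends only on the types of $a$ and $b$ and on the set
$\{i\in J\cap K\mid a_i=b_i\}$.
\end{lemma}

\begin{proof}
Let $C$ be the substructure on the points of $a$ and $b$. Let $C_0$ be the
structure on the same points whose facts are generated, by taking sums, from
the facts within $a$ and the facts within $b$. Up to isomorphism, $C_0$ is
determined by the listed data. If $C\ne C_0$, choose a fact $(F,z)$ of $C$ that
is not a fact of $C_0$, with $|F|$ minimal. By minimality, it is not a sum of
two facts of $C$. Deleting it therefore leaves a structure $C'$. By induction,
it is enough to show that $\kappa(a,b)$ has the same value in $C$ and in $C'$.

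Let $(h_{kl})$ be an $N\times N$ Hadamard matrix. Replace each point that
occurs in only one of $a$ and $b$ by $N$ copies. Using the $k$-th copies in $a$
and the $l$-th copies in $b$, we obtain lifts $a^k$, $b^l$ and $z^{kl}$ of $a$,
$b$ and $z$. The $z^{kl}$ are distinct because $z$ lies neither within $a$ nor
within $b$. Take as facts all lifts of facts of $C'$, with arbitrary choices of
copies, and those $(F,z^{kl})$ for which $h_{kl}=1$. This is a structure:
compatible facts project to compatible facts of $C$, whose sum is a fact of
$C'$.

The substructure on $a^k$ and $b^l$ is a copy of $C$ if $h_{kl}=1$ and of $C'$
if $h_{kl}=-1$. So $\kappa(a^k,b^l)=\alpha+\beta h_{kl}$, where
$\alpha\pm\beta$ are the two values to be compared. Let $c$ be a bound for
$|\kappa|$. The $\kappa(a^k,b^l)$ are inner products of vectors of length at
most $\sqrt c$, and $(h_{kl})$ has operator norm $\sqrt N$. Hence
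$$|\beta|N^2\le\Bigl|\sum_{k,l}h_{kl}\,\kappa(a^k,b^l)\Bigr|
+|\alpha|\Bigl|\sum_{k,l}h_{kl}\Bigr|\le2cN^{3/2}.$$
Letting $N$ run through the powers of $2$ gives $\beta=0$.
\end{proof}

For a structure $A$ and $x\in A_{[n]}$, let $u(x)$ be the number of $j\in E$
for which $(\{j\},x_{\partial\{j\}})$ is not a fact. The rule for structures
gives $u(x)\ge1$. Nevertheless, no kernel certifies a positive lower bound.

\begin{lemma}\label{nokernel}
Let $\ep>0$. There is no kernel $\kappa$ such that
\begin{equation}\label{identity}
\sum_{J,K\in\Delta}\kappa(x_J,x_K)=u(x)-\ep
\end{equation}
for all structures $A$ and all $x\in A_{[n]}$.
\end{lemma}

\begin{proof}
Assume that $\kappa$ is such a kernel. We will evaluate \eqref{identity} at a
fictitious point at which $u$ vanishes.

Call $\sigma\subseteq\cP$ \emph{closed} if the union of any two disjoint
members of $\sigma$ is in $\sigma$, and in particular differs from $E$. Closed
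sets correspond to structures with exactly one point for each $i\in[n]$. For
any $\sigma\subseteq\cP$, put
$\sigma_J:=\{F\in\sigma\mid\partial F\subseteq J\}$. The fictitious point is
$$\tau:=\{F\in\cP\mid\text{the $I_j$ with $j\in F$, together with
$\partial F$, are decomposable}\}.$$
It contains all singletons $\{j\}$ with $j\in E$.

Let $J\in\Delta$, and let $F,G\in\tau_J$ be disjoint. Take trees showing that
$F,G\in\tau$, and intersect their sets with $I_F$ and $I_G$, respectively. Join
a node containing $\partial F$ and a node containing $\partial G$ to a new node
carrying $\partial F\cup\partial G\in\Delta$. By \eqref{boundary}, the
resulting tree decomposes the $I_j$ with $j\in F\cup G$ together with
$\partial(F\cup G)$. Hence $F\cup G\ne E$ and $F\cup G\in\tau_J$. Thus
$\tau_J$ defines a structure with one point for each $i\in J$. Lemma
\ref{amalgam} now shows:
\begin{equation}\label{pairs}
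\text{for all $J,K\in\Delta$, some closed $\sigma$ has $\sigma_J=\tau_J$ and
$\sigma_K=\tau_K$.}
\end{equation}
More generally, for $U\subseteq J\cap K$ it provides tuples $a\in A_J$ and
$b\in A_K$ of types $\tau_J$ and $\tau_K$ that agree exactly on $U$. By Lemma
\ref{blind}, $k_U(J,K):=\kappa(a,b)$ is well defined. We compute
$$s:=\sum_{J,K\in\Delta}k_{J\cap K}(J,K)$$
in two ways.

First we show that $s=-\ep$. Introduce a variable $t_F$ for each $F\in\cP$, and
identify subsets of $\cP$ with their indicator vectors. By Lemma \ref{blind},
there is a multilinear polynomial $q_{JK}$ in the $t_F$ with
$F\in\cP_J\cup\cP_K$ such that $q_{JK}(\sigma)=\kappa(x_J,x_K)$ in the
structure given by any closed $\sigma$. By \eqref{pairs},
$q_{JK}(\tau)=k_{J\cap K}(J,K)$. The polynomial
$$q:=\sum_{J,K\in\Delta}q_{JK}-\sum_{j\in E}(1-t_{\{j\}})+\ep
=\sum_\alpha c_\alpha\prod_{F\in\alpha}t_F$$
vanishes on all closed sets, and $q(\tau)=s+\ep$. Here $\alpha$ runs only
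through sets contained in some $\cP_J\cup\cP_K$ with $J,K\in\Delta$.

Let $\bar\alpha$ be the set of all unions of one or more pairwise disjoint
members of $\alpha$. If $\sigma$ is closed and $\alpha\subseteq\sigma$, then
$\bar\alpha$ is a closed subset of $\sigma$. So $q(\sigma)$ is the sum of the
$c_\alpha$ with $\bar\alpha\subseteq\sigma$, and induction on $|\sigma|$ gives
\begin{equation}\label{groups}
\sum_{\bar\alpha=\sigma}c_\alpha=0\qquad\text{for every closed }\sigma.
\end{equation}
Let $\alpha^\circ$ consist of the members of $\bar\alpha$ that are not disjoint
unions of two members of $\bar\alpha$. This set depends only on $\bar\alpha$,
lies in $\alpha$, and generates $\bar\alpha$ by disjoint unions. We claim that
$$\alpha\subseteq\tau\iff
\text{$\bar\alpha$ is closed and $\alpha^\circ\subseteq\tau$.}$$
Choose $J,K$ with $\alpha\subseteq\cP_J\cup\cP_K$ and $\sigma$ as in
\eqref{pairs}, so that $\alpha\cap\tau=\alpha\cap\sigma$. If
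$\alpha\subseteq\tau$, then $\alpha\subseteq\sigma$, and the right hand side
follows. If $\alpha^\circ\subseteq\tau$, then $\alpha^\circ\subseteq\sigma$,
hence $\alpha\subseteq\sigma$ and $\alpha\subseteq\tau$. This proves the claim.
It follows that $q(\tau)=\sum_{\alpha\subseteq\tau}c_\alpha$ is a sum of
expressions \eqref{groups}. Therefore $s=-\ep$.

Now we show that $s\ge0$. Fix $W\in\Delta$ and $N\in\N$. Start from the
structure with two points $\pm1$ for each $i\in W$ whose facts are all $(F,z)$
with $F\in\tau_W$. Each $\xi\in\{\pm1\}^W$ is a tuple of type $\tau_W$ in it.
For every $\xi$, every $J\in\Delta$ containing $W$ and every $l\in[N]$, use
Lemma \ref{amalgam} to attach a tuple $a^{\xi,J,l}$ of type $\tau_J$ that
equals $\xi$ on $W$ and has new points on $J\setminus W$. For different triples
$(\xi,J,l)$ and $(\xi',K,l')$, these tuples agree exactly on
$\{i\in W\mid\xi_i=\xi_i'\}$. Apply positive semidefiniteness with the
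coefficient $N^{-1}\prod_{i\in W}\xi_i$ at $a^{\xi,J,l}$. Pairs of equal
triples contribute $O(1/N)$. Letting $N\to\infty$ and dividing by $2^{|W|}$, we
get
$$\sum_{\substack{J,K\in\Delta\\W\subseteq J\cap K}}\ \sum_{U\subseteq W}
(-1)^{|W\setminus U|}k_U(J,K)\ge0.$$
By M\"obius inversion, the sum of the left hand sides over all $W\in\Delta$ is
$s$. So $s\ge0$, a contradiction.
\end{proof}

We no longer fix $E$. Call a function on a product $B$ \emph{additive} if it is
a sum of functions each of which depends only on $y_J$ for some $J\in\Delta$.

\begin{lemma}\label{finite}
For every $\ep>0$, there are finite non-empty sets $B_1,\dots,B_n$, sets
$R_j\subseteq B_{I_j}$ and a linear form $L\colon\R^B\to\R$ with $L(1)=1$ such
that
\begin{enumerate}[\rm(i)]
\item $\{j\in[r]\mid y_{I_j}\in R_j\}$ is decomposable for every $y\in B$,
\item $L(p^2)\ge0$ for every additive $p$,
\item $L(1_{R_j})\ge1-\ep$ for every $j$.
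\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\ep<1$. First fix a minimal non-decomposable $E$. For $N\ge2$,
take the data from Lemma \ref{random}. For $y\in B$, let $v(y)$ be the number
of $j\in E$ with $y_{\partial\{j\}}\notin R_{\{j\}}$. Let $\Sigma$ be the cone
of sums of squares of additive functions on $B$. We claim that
$v-\ep\notin\Sigma$ for some $N$.

Otherwise, we have $v-\ep=\|p\|^2$ for each $N$, where $p$ is a vector of
additive functions. Fix $o\in B$ and put
$$p_J(y_J):=\sum_{U\subseteq J}(-1)^{|J\setminus U|}\,
p(y_U,o_{[n]\setminus U}).$$
Additivity gives $p_J=0$ for $J\notin\Delta$. Hence $p=\sum_{J\in\Delta}p_J$,
and $\|p_J\|\le2^n\sqrt r$. For tuples $a\in A_J$ and $b\in A_K$ of $A\in\cA$,
let $\kappa_N(a,b)$ be the expectation of
$\langle p_J(e_A(a)),p_K(e_A(b))\rangle$. These numbers form a positive
semidefinite matrix on each $A$. By Lemma \ref{random}(i), they depend only on
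the marked substructure on $a$ and $b$. By Lemma \ref{random}(ii), they satisfy
\eqref{identity}. Since they are bounded independently of $N$, a subsequence of
the $\kappa_N$ converges on the finitely many isomorphism classes. For large
$N$, any given structure becomes a member of $\cA$ after adding points that
occur in no fact. So the limit is a kernel satisfying \eqref{identity},
contrary to Lemma \ref{nokernel}.

Take $N$ as in the claim. The cone $\Sigma$ is closed, because its elements are
sums of at most $|B|$ squares, each bounded by the sum. Hence there is a linear
form $L^E$, nonnegative on $\Sigma$, with $L^E(v)<\ep L^E(1)$. Each
$1-1_{R_{\{j\}}}$ is additive and equal to its square. It follows that
$L^E(1)>0$, so we may assume $L^E(1)=1$, and that
$L^E(1_{R_{\{j\}}})\ge1-\ep$ for $j\in E$. Denote the sets obtained in this way
by $B_i^E$ and $R^E_{\{j\}}$.

Now let $E$ run through all minimal non-decomposable sets. Put
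$B_i:=\prod_EB_i^E$ and $L:=\bigotimes_EL^E$. Let $R_j$ consist of those
$(y^E)_E\in B_{I_j}$ with $y^E_{\partial\{j\}}\in R^E_{\{j\}}$ for all
$E\ni j$, the boundary being taken with respect to $E$. By Lemma
\ref{random}(iii), the set in (i) contains no $E$, so it is decomposable. An
additive function on $B$ lies in the tensor product of the spaces of additive
functions on the $B^E$. Since tensor products of positive semidefinite forms
are positive semidefinite, (ii) follows. Finally
$L(1_{R_j})\ge(1-\ep)^{2^r}$, which gives (iii) if we start from a smaller
$\ep$.
\end{proof}

To return to polynomials, we place these finite sets in a very small part of
$S$. There the constraints, and all factors of bounded degree, are almost
constant.

\begin{lemma}\label{poly}
Let $S$ have non-empty interior, let $C$ be a compact cube containing $S$, and
let $w\in\R_{\ge0}^r$ and $0<\ep\le1$. Then there are $\delta>0$ and
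$f_j\in\R[X_{I_j}]$ with $0\le f_j\le w_j$ on $C$ such that
$f:=f_1+\dots+f_r\ge\gamma(w)-\ep$ on $C$, and no $h\in T_V$ satisfies
$|h-(f-\ep)|\le\delta$ on $C$.
\end{lemma}

\begin{proof}
All $g\in\mathcal G$ are strictly positive at some point of $S$. As $V$ is
invariant under translations, we may take this point to be the origin. Choose
$\rh_0>0$ such that they are positive on $C_0:=[-\rh_0,\rh_0]^n$. Put
$\omega:=1+\sum_jw_j$. We claim that there is a constant $c$ with the following
property. For every $h\in T_V$ with $h\le\omega$ on $C_0$, there is a sum
$\tilde h$ of squares of additive functions on $\R^n$ such that
\begin{equation}\label{zoom}
|h-\tilde h|\le c\rh\quad\text{on }[-\rh,\rh]^n\quad\text{for all }
\rh\le\rh_0.
\end{equation}

Choose $d$ such that $\prod_{i\in J}X_i^d\notin V$ for all $J\notin\Delta$.
Then $\{i\mid\alpha_i>d\}\in\Delta$ for every monomial $X^\alpha\in V$. Write
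$h=\sum_gg\|p_g\|^2$, where $g$ runs through the products of distinct
constraints and $p_g$ is a vector with entries in $V$. On $C_0$, the norms
$\|p_g\|$ are bounded independently of $h$. Let $P_i$ be Lagrange interpolation
in the variable $X_i$ at $d+1$ fixed nodes in $[-\rh_0,\rh_0]$, and put
$$p_{g,J}:=\prod_{i\in J}(1-P_i)\prod_{i\notin J}P_i\;p_g.$$
Since $1-P_i$ annihilates all monomials with $\alpha_i\le d$, we have
$p_{g,J}=0$ for $J\notin\Delta$. Thus $p_g=\sum_{J\in\Delta}p_{g,J}$. By the
interpolation formula, $p_{g,J}$ is bounded on $C_0$ and Lipschitz there in the
variables outside $J$, with constants independent of $h$. Hence
$$\tilde h(x):=\sum_gg(0)\Bigl\|\sum_{J\in\Delta}p_{g,J}(x_J,0)\Bigr\|^2$$
satisfies \eqref{zoom}.

Apply Lemma \ref{finite} with $\ep/(4\omega)$ in place of $\ep$. Let
$\|L\|\ge1$ be the norm of $L$ with respect to the maximum norm on $\R^B$.
Choose $0<\rh\le\rh_0$ with $c\rh\|L\|\le\ep/4$, and identify each $B_i$ with a
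subset of $[-\rh,\rh]$. For each $i$, take continuous functions
$\psi_{i,b}\colon\R\to[0,1]$ for $b\in B_i$, with disjoint supports and
$\psi_{i,b}(b)=1$. Put
$$\varphi_j(x):=1-\sum_{b\in R_j}\prod_{i\in I_j}\psi_{i,b_i}(x_i).$$
Then $0\le\varphi_j\le1$, and $\varphi_j=1-1_{R_j}$ on $B$. For each
$x\in\R^n$, there is $y\in B$ with $\psi_{i,b}(x_i)=0$ whenever $b\ne y_i$.
Then $\varphi_j(x)=1$ unless $y_{I_j}\in R_j$. So Lemma \ref{finite}(i) gives
$\sum_jw_j\varphi_j\ge\gamma(w)$ on $\R^n$.

Put $\delta:=\ep/(4\omega\|L\|)$. By the Weierstrass theorem, there are
$f_j\in\R[X_{I_j}]$ with $0\le f_j\le w_j$ and
$|f_j-w_j\varphi_j|\le w_j\delta$ on $C$. Then $f\ge\gamma(w)-\ep$ on $C$.
Suppose that $h\in T_V$ and $|h-(f-\ep)|\le\delta$ on $C$. Then
$$L(h)\le\sum_jw_jL(\varphi_j)-\ep+\omega\delta\|L\|\le-\frac\ep2.$$
On the other hand $h\le\omega$ on $C_0$, so \eqref{zoom} and Lemma
\ref{finite}(ii) give $L(h)\ge-\ep/4$. This is a contradiction.
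\end{proof}

\begin{theorem}\label{main}
If $S$ has non-empty interior, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item There are $J_1,\dots,J_t\subseteq[n]$ with \eqref{rip} such that each
$I_j$ lies in some $J_k$ and $\R[X_{J_1}]+\dots+\R[X_{J_t}]\subseteq V$.
\item Every sparse $f$ with $f>0$ on $S$ lies in $Q_V$.
\item Every sparse $f$ with $f>0$ on $S$ that is a sum of squares in $\R[\x]$
lies in $T_V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take one $R>0$ with $R^2-\sum_{i\in I_j}X_i^2\in M_j$ for every $j$, and put
$C:=[-R,R]^n\supseteq S$.

Assume (a), and let $f$ be sparse and positive on $S$. In the representation
from Theorem \ref{gns}, the double sum lies in $M_1+\dots+M_r\subseteq Q_V$.
Choose $\ep>0$ with $h_k\ge\ep(1+|J_k|)$ on $C$. By Theorem \ref{ln},
$$h_k-\ep\sum_{i\in J_k}\bigl(1-(X_i/R)^{2m}\bigr)$$
is a sum of squares in $\R[X_{J_k}]\subseteq V$ for some $m$. Moreover
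$1-(X_i/R)^{2m}\in M_j$ whenever $i\in I_j$. Hence $h_k\in Q_V$, and (b) holds.
Clearly (b) implies (c).

If (a) fails, then $\gamma(1,\dots,1)\ge1$. Take $f$ and $\delta$ from Lemma
\ref{poly} with $w=(1,\dots,1)$ and $\ep=1/4$. Then $f-1/4\ge1/2$ on $C$. By
Theorem \ref{ln}, the sparse polynomial
$$h:=f-\frac14+\frac\delta{n+1}\Bigl(1+\sum_{i=1}^n(X_i/R)^{2m}\Bigr)$$
is a sum of squares for some $m$. It is positive on $S$, and $h\notin T_V$ by
Lemma \ref{poly}. So (c) fails.
\end{proof}

The assumption on $S$ cannot be omitted. If $S=\{\pm1\}^n$ is described by the
constraints $\pm(1-X_i^2)$, then (b) holds as soon as $V$ contains all
squarefree monomials. Since the existence of a tree projection is NP-complete
\cite{gms}, so is the question whether (b) holds on the cube when $V$ is given
as a sum of rings $\R[X_J]$.

Now let $S=[-1,1]^n$, with $\mathcal G_j=\{1-X_i^2\mid i\in I_j\}$. Let $D_V$
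be the sum, over all $J\in\Delta$, of the quadratic modules generated in
$\R[X_J]$ by the $1-X_i^2$ with $i\in J$. These are the certificates in which
each square stays inside one member of $\Delta$, and
$D_V\subseteq Q_V\subseteq T_V$. If $P$ is one of these cones, then
$f_P:=\sup\{\lambda\mid f-\lambda\in P\}$ is the limit of the corresponding
semidefinite relaxations. In the worst case, all three cones make the same
error.

\begin{corollary}\label{gap}
Let $S=[-1,1]^n$ as above, $w\in\R_{\ge0}^r$ and $P\in\{D_V,Q_V,T_V\}$. Then
$$\sup_f\Bigl(\min_Sf-f_P\Bigr)=\gamma(w),$$
where $f$ runs through all $f_1+\dots+f_r$ with $f_j\in\R[X_{I_j}]$ and
$0\le f_j\le w_j$ on $S$.
\end{corollary}

\begin{proof}
Let $F\ne\emptyset$ attain the minimum that defines $\gamma(w)$, and let
$\ep>0$. The polynomial $\sum_{j\in F}f_j-\min_Sf+\gamma(w)+\ep$ is positive on
$S$. It lies in $D_V$ by Theorem \ref{lasserre}, applied to blocks that
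decompose $F$. For $j\notin F$, the same theorem with a single block gives
$f_j+\ep\in D_V$. Adding up and letting $\ep\to0$, we get
$f_P\ge\min_Sf-\gamma(w)$. Conversely, for $0<\ep\le1$, Lemma \ref{poly} with
$C=S$ provides $f$ with $\min_Sf\ge\gamma(w)-\ep$ and $f-\ep\notin T_V$, so
that $f_P\le\ep$.
\end{proof}

\begin{corollary}\label{treewidth}
Let $S$ have non-empty interior, and let the blocks be the edges of a graph on
$[n]$. Fix $k\ge2$ and $d\ge0$, and let $V$ be spanned by the monomials in
which at most $k$ variables have exponent greater than $d$. Then $Q_V$ contains
all sparse polynomials positive on $S$ if and only if the graph has treewidth
less than $k$.
\end{corollary}

\begin{proof}
Here $\Delta$ consists of the sets with at most $k$ elements. So condition (a)
of Theorem \ref{main} asks for a tree decomposition of width less than $k$.
\end{proof}

\end{document}
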